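# How Many Cases Does a Complete Workflow Log Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The correctness theorem for the α-algorithm assumes a complete log, in which every possible direct succession of two tasks occurs. We determine how many cases this assumption can require. Suppose that ρ partially ordered runs of a sound workflow net account for all its tasks and direct successions, that they have width at most $w$, and that no event is parallel to more than Δ others, where $2\le w\le\Delta+1$. We construct a complete log with $O(\rho(w^2+\Delta w/\log w))$ cases. For all such parameters this is optimal up to a constant factor, even among acyclic SWF-nets. We then turn to logs produced by chance. For acyclic nets without choices, whose task durations are independent and share a bounded non-increasing density with finite mean, polynomially many cases always suffice if and only if that density decays at most polynomially. For power-law densities we determine the worst case up to a constant factor, provided $w\le\Delta$ and up to $n\ge(\Delta+3)^2$ tasks are allowed.

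**Key words:** Workflow mining, Log completeness, Petri nets, Linear extensions.

## 1 Introduction

A mining algorithm sees only the cases that were recorded, so every guarantee about its output rests on an assumption about the log. Van der Aalst, Weijters and Măruşter [1] call a log *complete* if it contains every task and every direct succession that the process allows. They prove that the α-algorithm recovers any sound SWF-net without short loops from such a log. They justify the assumption by the number of cases it requires, which in their examples is far smaller than the number of possible executions.

Table 1 illustrates this. Task A is followed by B, C, D and E in parallel, and then by F. Four of the 24 interleavings form a complete log. Likewise, ten of the 3,628,800 interleavings of ten parallel tasks suffice [14].

| case | trace |
|---|---|
| 1 | A B C E D F |
| 2 | A C D B E F |
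| 3 | A D E C B F |
| 4 | A E B D C F |

**Table 1.** A smallest complete log for four parallel tasks.

In this example every step of every case shows a new succession. When parallel branches synchronize with each other, arranging one succession may rule out many others. We therefore ask how large a complete log must be in general. The question has two versions.

In the first version the cases may be chosen, as in testing. The answer depends on the largest number $w$ of mutually parallel events and on the largest number Δ of events parallel to a single event. In the worst case, one partially ordered run has to be replaced by

$$\Theta\!\left(w^2+\frac{\Delta w}{\log w}\right)$$

cases, however long the run is. The upper bound applies to all sound WF-nets, including those with loops and non-free-choice constructs. A bound of $O(\Delta w)$ is fairly easy. The main work is to gain the logarithm even when Δ is much larger than $w$.

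In the second version the cases are observed, and random task durations decide the order of events. We study this for acyclic nets without choices. Under the assumptions of Section 5, the worst case for $n$ tasks is exponential in Δ if durations are exponentially distributed. It is $\Theta(w\Delta^{\gamma+1}\log n)$ if their density is of order $(1+x)^{-\gamma-1}$ with $\gamma>1$.

Section 2 gives preliminaries, and Section 3 states the problem. Sections 4 and 5 treat the two versions. Related work and conclusions follow. The two longer proofs are in Appendix A.

## 2 Preliminaries

We first recall the setting of [1] and then introduce runs. Logarithms are to base 2, except for ln.

### 2.1 Workflow nets and logs

A *WF-net* is a Petri net with a source place $i$ and a sink place $o$ in which every node lies on a path from $i$ to $o$. Its transitions are called *tasks*. It is *sound* if, started in the marking $[i]$, it is safe, has no dead task, can always reach $[o]$, and marks $o$ only in $[o]$. A *trace* is a firing sequence from $[i]$ to $[o]$.

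A WF-net is an *SWF-net* if it has no implicit places and, whenever a task has several input places, each of them has exactly one input and one output task. Here a place other than $o$ is *implicit* if it is never the only unmarked input place of a task.

**Definition 2.1. (Complete log)** A *log* of a sound WF-net $N$ is a set $W$ of traces. We write $a>_W b$ if $b$ directly follows $a$ in some trace of $W$. The log is *complete* if it contains every task, and $a>_W b$ holds whenever $b$ directly follows $a$ in some trace of $N$.

We need one fact about the α-algorithm, which is immediate from Definition 4.9 of [1].

> (∗) If no task directly follows itself in $W$, then $\alpha(W)$ has a place from $a$ to $b$ exactly when $a>_W b$ holds and $b>_W a$ does not.

### 2.2 Runs

In a finite partial order, $a\parallel b$ means that $a$ and $b$ are incomparable. We then call them a *parallel pair*. We write $a\lessdot b$ if $a<b$ and nothing lies strictly between them, and call this a *causal pair*.

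**Definition 2.2. (Width, degree)** The *width* of a partial order is the largest size of a set of mutually parallel elements. Its *degree* is the largest number of elements parallel to one element.

The width is at most the degree plus one. By Dilworth's theorem [8], an order of width at most $w$ can be partitioned into at most $w$ chains.

**Definition 2.3. (Run)** The *run* of a trace $t_1\dots t_n$ is the partial order on its positions generated by putting $j$ below $k$ whenever $j<k$ and some place is adjacent to both $t_j$ and $t_k$. Its elements are called *events*.

Any two linear extensions are connected by swaps of consecutive parallel elements, and tasks without a common place commute. Hence every linear extension of a run spells a trace. A set of runs is *complete* if all the traces obtained in this way form a complete log.

**Definition 2.4. (Order net)** Let $P$ be a partial order with a least and a greatest element. The *order net* $N(P)$ has the elements of $P$ as tasks. It has a place from $a$ to $b$ for each $a\lessdot b$, a source place before the least element, and a sink place after the greatest element.

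**Property 2.5.** $N(P)$ is a sound acyclic SWF-net. Its traces are the linear extensions of $P$, and each has run $P$.

*Proof.* A task is enabled exactly when it has not fired and everything below it has. This gives soundness and the claims about traces and runs. No place has two input tasks or two output tasks. After the down-set $\{t:t<b\}\setminus\{a\}$ has fired, the place of $a\lessdot b$ is the only unmarked input place of $b$. The source place is clearly not implicit either. ∎

## 3 The log size problem

**Definition 3.1. (Smallest complete log)** For a sound WF-net $N$, let $\kappa(N)$ be the least number of traces in a complete log.

The runs of a complete log form a complete set, so $\kappa(N)$ is at least the size of a smallest complete set of runs. The *log size problem* asks how much larger it can be.

Only parallel and causal pairs can be consecutive in a linear extension. We say that an extension *shows* $(a,b)$ if $b$ directly follows $a$ in it. The next definition describes sets of pairs that can be shown together.

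**Definition 3.2. (Schedule)** Subsets $S_1,\dots,S_r$ of a partial order are *in series* if there are no $j<k$, $x\in S_j$ and $y\in S_k$ with $y\le x$. A *schedule* is a set of parallel or causal pairs that can be arranged in series. For a set $E$ of such pairs, $\chi(E)$ is the least number of schedules covering $E$.

**Property 3.3.** Given a schedule and a direction for each of its parallel pairs, one linear extension shows all its pairs.

*Proof.* Let $e_1,\dots,e_r$ be the pairs in series. Let $I_t$ be the down-set generated by $e_1\cup\dots\cup e_t$, with $I_0=\emptyset$. Then $e_t\subseteq I_t\setminus I_{t-1}$. Any other element of $I_t\setminus I_{t-1}$ is below a member of $e_t$. It is therefore not above one, because nothing lies strictly between the members of $e_t$. So $I_t\setminus I_{t-1}$ has a linear extension ending with $e_t$ in the required direction. Concatenate these extensions and append the remaining elements. ∎

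**Property 3.4.**

1. If $S_1,\dots,S_r$ are in series and $E_t$ consists of pairs within $S_t$, then $\chi(\bigcup_tE_t)\le\max_t\chi(E_t)$.
2. If every element of $X$ is parallel to every element of $Y$, then $\chi(X\times Y)\le|X|+|Y|$.

*Proof.* For the first claim, concatenate one schedule from each $E_t$. For the second, number $X$ and $Y$ along linear extensions. The pairs $(x_j,y_k)$ with a fixed value of $j-k$ form a schedule. ∎

Whether a set of parallel pairs is a schedule depends only on the order among their members. It is also unaffected by reversing the order.

## 4 Smallest complete logs

We treat causal and parallel pairs separately and then combine the bounds.

### 4.1 Causal pairs cost $w^2$ cases

**Theorem 4.1.** The causal pairs of an order of width at most $w$ can be covered by $w^2+w$ schedules.

*Proof.* Partition the order into at most $w$ chains. A causal pair within a chain consists of neighbors in that chain, so two schedules per chain cover these pairs.

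Now take different chains $A$ and $B$, and two distinct causal pairs $a\lessdot b$ and $a'\lessdot b'$ from $A$ to $B$. An element is covered by at most one element of $B$, so we may assume $a<a'$. Then $a'\not\le b$, because $a\lessdot b$ and $a'\ne b$. Consequently neither $a'$ nor $b'$ is below or equal to $a$ or $b$. Thus all causal pairs from $A$ to $B$ form one schedule. The total is at most $2w+w(w-1)$. ∎

### 4.2 Parallel pairs cost $\Delta w/\log w$ cases

The central step concerns the parallel pairs that cross a cut.

**Theorem 4.2.** Let an order have $n$ elements and width at most $w$, where $w\ge2$. Let $D$ be a down-set, $U$ its complement, and $E$ the set of parallel pairs in $D\times U$. Then $\chi(E)=O(nw/\log w)$.

*Proof.* See Appendix A. ∎

The idea is as follows. Between two chains, the parallel pairs form a region bounded by a staircase. We classify pairs by their distance from that staircase. At each distance scale, an element of $D$ receives a coarse type describing its position relative to a small group of chains in $U$. The chains of $D$ then define a flow through the set of types. There are few types, so this flow splits into few paths, each carrying many elements. All elements on one path can be scheduled together.

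The next theorem also mentions the *dimension* of an order, the least number of linear extensions whose intersection is the order [9].

**Theorem 4.3.** Let an order have width at most $w$ and degree at most Δ, where $w\ge2$ and $\Delta\ge1$. Its parallel pairs can be covered by $O(\Delta w/\log w)$ schedules. If its dimension is $d$, they can also be covered by $O(\Delta d)$ schedules.

*Proof.* First consider a suborder with $n$ elements, and cut a linear extension of it in the middle. Theorem 4.2 covers the pairs crossing the cut. The two halves are in series, so by Property 3.4(1) they can be treated simultaneously. Repeating this gives a geometric sum with total $O(nw/\log w)$.

Now fix a linear extension of the whole order. If $a\parallel b$, every element placed between them is parallel to $a$ or to $b$. Their positions therefore differ by less than $2\Delta$. Take two partitions of the extension into intervals of length $4\Delta$, offset by $2\Delta$, allowing shorter intervals at the ends. Every parallel pair lies within an interval of one partition. The intervals of each partition are in series, which proves the first bound.

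For the second bound it suffices to prove $\chi(E)\le nd$ in the situation of Theorem 4.2. Take $d$ linear extensions whose intersection is the order. Each $(x,y)\in E$ has $y$ before $x$ in one of them, say $L$. Number $D$ and $U$ separately along $L$, and group the pairs assigned to $L$ by the difference of their numbers. There are at most $n$ groups.

For two pairs $(x,y)$ and $(x',y')$ in one group, we may assume that $L$ has $x$ before $x'$ and $y$ before $y'$. Then $y$ is also before $x'$. Moreover $y'\not\le x$, since $D$ is a down-set. So each group is a schedule. ∎

The first bound cannot be improved.

**Theorem 4.4.** For $2\le w\le\Delta+1$ there is an order $H$ of width at most $w$ and degree at most Δ for which $\Omega(\Delta w/\log w)$ linear extensions are needed to show all parallel pairs in both directions.

*Proof.* Put
$$q=\lfloor w/2\rfloor,\qquad m=\lfloor(\Delta+1)/(2q)\rfloor,\qquad r=\lceil4\log q\rceil+2.$$
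Then $m\ge1$ and $qm\ge\Delta/4$.

A *ladder* in $G\subseteq\{1,\dots,q\}^2$ consists of distinct $i_1,\dots,i_r$ and distinct $j_1,\dots,j_r$ with $(i_t,j_s)\in G$ for all $s\le t$. If $G$ is uniformly random, the expected number of ladders is at most
$$q^{2r}2^{-r(r+1)/2}\le2^{-3r/2}\le1/8.$$
Also $|G|\ge q^2/2$ with probability at least $1/2$. Fix $G$ with at least $q^2/2$ pairs and no ladder.

Let $H$ consist of chains $A_1,\dots,A_q,B_1,\dots,B_q$ with $m$ elements each. Put all of $A_i$ below all of $B_j$ if $(i,j)\notin G$, and add no other relations. The width is at most $2q\le w$, and the degree is at most $2qm-1\le\Delta$.

A *descent* with label $(i,j)$ is an element of $B_j$ directly followed by an element of $A_i$. There are $|G|m^2$ descents to be shown. Within one linear extension, at most $2m$ descents share a coordinate of their label with a given descent.

If an extension had $2mr$ descents, we could therefore choose $r$ of them greedily with distinct first coordinates and distinct second coordinates. List their labels $(i_1,j_1),\dots,(i_r,j_r)$ in order of appearance. For $s\le t$, an element of $B_{j_s}$ precedes an element of $A_{i_t}$, so $(i_t,j_s)\in G$. This is a ladder.

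Hence every extension has fewer than $2mr$ descents. The number of extensions needed is at least $|G|m^2/(2mr)\ge q\Delta/(16r)$. ∎

### 4.3 The worst case

**Theorem 4.5.** There are absolute constants $c,C>0$ such that the following hold for all $\rho\ge1$ and $2\le w\le\Delta+1$.

1. If a sound WF-net $N$ has a complete set of ρ runs, each of width at most $w$ and degree at most Δ, then
$$\kappa(N)\le\rho\left(w^2+w+C\,\frac{\Delta w}{\log w}\right).$$
A log within this bound can be computed from the runs in polynomial time.
2. Some sound acyclic SWF-net $N$ with such a set of runs satisfies
$$\kappa(N)\ge\rho\cdot\max\left\{w^2,\;c\,\frac{\Delta w}{\log w}\right\}.$$

*Proof.* For each run, apply Property 3.3 once to each schedule of Theorem 4.1 and twice, with opposite directions, to each schedule of Theorem 4.3. Take at least one extension of each run. The resulting log is complete. The constructions use only chain partitions, sorting, and the greedy path decomposition in Appendix A, so they take polynomial time.

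For the second claim, let $P$ consist of five parts, each entirely below the next: a single element, two antichains of size $w$, the order $H$ of Theorem 4.4, and a single element. There are $w^2$ causal pairs between the two antichains, and each trace shows exactly one. Together with Theorem 4.4, this proves the claim for $N(P)$ and $\rho=1$.

For general ρ, take ρ copies of $N(P)$ with disjoint tasks, merge their source places, and merge their sink places. This is a sound acyclic SWF-net, and each of its traces belongs to one copy. ∎

Thus the worst case changes character at $\Delta\approx w\log w$. For $\Delta=o(w\log w)$ it is $(1+o(1))w^2$ cases per run and is due to causal pairs. Well above that threshold, parallel pairs dominate.

Series-parallel runs have dimension at most two. By the second bound of Theorem 4.3 they need only $O(w^2+\Delta)$ cases each. The factor $w/\log w$ is therefore a cost of synchronization that is not block-structured.

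We also obtain the sharp answer in terms of the number of tasks.

**Property 4.6.** The maximum of κ over order nets with $n$ tasks is $n^2/4+O(n^2/\log n)$.

*Proof.* The causal pairs form a triangle-free graph, so by Mantel's theorem there are at most $n^2/4$ of them. Use one trace for each. Theorem 4.3 with $w=\Delta=n$ handles the parallel pairs. For the lower bound, two consecutive antichains between a least and a greatest element require $\lfloor(n-2)^2/4\rfloor$ traces. ∎

## 5 Observed logs

The logs of Section 4 are carefully arranged. We now ask how long it takes for a complete log to arise by itself.

**Definition 5.1. (Random case)** In a *random case* of an order net, each task $t$ has an independent positive duration $X_t$ with density $f_t$. A task starts as soon as all tasks below it have completed. The trace lists the tasks by completion time. Different cases are independent.

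We consider bounded densities and choose the unit of time so that $f_t\le1$.

### 5.1 Heavy tails suffice

**Theorem 5.2.** Let $N(P)$ have $n$ tasks, width at most $w$ and degree at most Δ. Suppose that all mean durations are at most μ, and that $g\le f_t\le1$ for all $t$, where $g$ is non-increasing on $(0,\infty)$. If $a\parallel b$ or $a\lessdot b$, a random case shows $(a,b)$ with probability at least
$$p_0=\frac{g(1)\,g(4\mu\Delta+1)}{420\,w}.$$
Consequently, if $p_0>0$, then $\lceil\ln(n^2/\varepsilon)/p_0\rceil$ random cases form a complete log with probability at least $1-\varepsilon$.

*Proof.* See Appendix A. ∎

### 5.2 Heavy tails are necessary

In this subsection all tasks have the same non-increasing density $f\le1$, with distribution function $F$ and finite mean μ. Constants may depend on $f$. We assume throughout that
$$2\le w\le\Delta\qquad\text{and}\qquad n\ge(\Delta+3)^2.$$

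**Theorem 5.3.** There is a constant $c>0$ with the following property. For all such $n,w,\Delta$, some order net with at most $n$ tasks, width at most $w$ and degree at most Δ has the property that
$$M\le\frac{c\,w\ln n}{f(\Delta/16)+e^{-\Delta/16}}$$
random cases form a complete log with probability at most $\exp(-n^{1/4})$.

*Proof.* Put $\ell=\lceil\Delta/2\rceil$ and $r=\lfloor w/2\rfloor$. A *block* consists of a chain of $\ell$ tasks ending in a task $b$, an antichain of $r$ tasks above $b$, and a task $a$ parallel to all of these. It has width $r+1\le w$ and degree $\ell+r\le\Delta$.

Put $z=\lfloor(n-1)/(\Delta+2)\rfloor\ge\sqrt n$ blocks in sequence, with a single task between consecutive blocks and at both ends. This uses at most $n$ tasks. The order of completions within a block depends only on the durations in that block.

In one block, let $S$ be the total duration of the chain and $Y$ the least duration in the antichain. The probability of showing $(b,a)$ is
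$$p=\Pr(S<X_a<S+Y)\le\mathbb E f(S)\cdot\mathbb EY.$$
Note that $0<p\le\Pr(X_a>X_b)=1/2$.

Each duration is at least $1/2$ with probability at least $1/2$. By Hoeffding's inequality, $S\ge\ell/8$ except with probability at most $e^{-\ell/8}$. Hence $\mathbb Ef(S)\le f(\Delta/16)+e^{-\Delta/16}$.

Put $\theta=F(1)>0$. Concavity gives $F(x)\ge\theta x$ on $[0,1]$, so
$$\mathbb EY=\int_0^\infty(1-F(x))^r\,dx\le\frac1{\theta r}+(1-\theta)^{r-1}\mu=O(1/w).$$

For a suitable $c$, the hypothesis on $M$ therefore implies $M\le(\ln z)/(4p)$. A given block then misses $(b,a)$ in all cases with probability $(1-p)^M\ge e^{-2pM}\ge z^{-1/2}$. The blocks are independent, so the log is complete with probability at most $(1-z^{-1/2})^z\le e^{-\sqrt z}$. ∎

Let $M_f(n,w,\Delta)$ be the least number of random cases that give a complete log with probability at least $1/2$ for every order net with at most $n$ tasks, width at most $w$ and degree at most Δ.

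**Theorem 5.4.** Under the assumptions of this subsection:

1. $M_f$ is bounded by a polynomial in $n$ if and only if $f(x)\ge x^{-K}$ for some $K$ and all large $x$.
2. If $f(x)=\Theta((1+x)^{-\gamma-1})$ with $\gamma>1$, then $M_f=\Theta(w\Delta^{\gamma+1}\log n)$.
3. If $f(x)=e^{-x}$, then $M_f=2^{\Theta(\Delta)}\log n$ as $\Delta\to\infty$.
4. For every $f$, the ratio $M_f/(w\Delta^2\log n)$ tends to infinity with Δ.

*Proof.* Apply Theorem 5.2 with $g=f$, and Theorem 5.3. This gives claims 2 and 3 and the "if" part of claim 1.

For the converse, take $w=2$ and $n=(\Delta+3)^2$. A polynomial bound forces $f(\Delta/16)+e^{-\Delta/16}\ge\Delta^{-O(1)}$. The exponential term is negligible, and monotonicity extends the bound to all large arguments.

For claim 4, finiteness of the mean gives $\frac38x^2f(x)\le\int_{x/2}^xyf(y)\,dy\to0$. Now use Theorem 5.3. ∎

Completeness is only a sufficient condition for rediscovery. However, logs of the order of magnitude in claim 2 can really mislead the α-algorithm.

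**Property 5.5.** Let $f$ be as in Theorem 5.4(2), and let $N$ be the net constructed for Theorem 5.3. For some $M=\Theta(w\Delta^{\gamma+1}\log n)$, a log $W$ of $M$ random cases satisfies $\alpha(W)\ne N$ with probability tending to one as $n\to\infty$.

*Proof.* Take $M=\lfloor(\ln z)/(4p)\rfloor$. Theorem 5.2 and the upper bound on $p$ give $p=\Theta(1/(w\Delta^{\gamma+1}))$. They also show that the probability $p'$ of showing $(a,b)$ is $\Omega(p)$.

A block misses $(b,a)$ in all cases with probability at least $z^{-1/2}$. No case shows both $(a,b)$ and $(b,a)$. So, conditional on missing $(b,a)$, the block shows $(a,b)$ with probability at least $1-e^{-p'M}$, which exceeds $1/2$ for large $n$.

With probability at least $1-e^{-\sqrt z/2}$, some block therefore has $a>_Wb$ but not $b>_Wa$. By (∗), $\alpha(W)$ then has a place from $a$ to $b$, whereas $N$ has none. ∎

### 5.3 Limitations

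All our lower bounds describe worst cases, and particular nets may need far fewer cases. Theorem 4.5 measures the cost of interleaving. The cost of choices enters through ρ, which we take as given. Section 5 excludes choices, dependent durations and competition for resources.

The bounds also concern direct succession only. Suppose a miner knows that the net is an order net. It can recover $P$ by intersecting the observed linear orders, and for this each parallel pair merely has to occur in both orders. Since dimension is at most width [8], $w$ chosen cases are then enough.

## 6 Related Work

Completeness with respect to direct succession is the hypothesis of the rediscovery theorem in [1]. It is also used for the Inductive Miner [12] and for later variants of α [2]. Badouel [3] describes more precisely which nets α reconstructs. These results say what follows from a complete log, whereas ours say how large it must be.

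Log size has been approached in several ways. Van Hee, Liu and Sidorova [10] study the probability that a log is complete. Leemans, Fahland and van der Aalst [13] design a miner for incomplete logs and compare the required log sizes experimentally. Benzin, Park and Rinderle-Ma [4] generate complete logs for restricted process trees. Kourani et al. [15] observe experimentally that partially ordered traces allow discovery from fewer observations than sequential ones. Theorem 4.5 gives the worst-case size of that advantage for reaching completeness. We know of no earlier matching bounds for this ratio, or for the dependence on task durations.

The closest exact result concerns a single antichain. Tillson's theorem [14] completes the proof that the complete directed graph on $k+1$ vertices decomposes into Hamiltonian cycles for $k\ne3,5$. Equivalently, for these $k$, a net with $k$ parallel tasks between a start task and an end task has a complete log of $k$ traces. Order dimension [9] and hitting families of schedules [6] also ask for small families of linear extensions. They prescribe relative order rather than adjacency.

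Our proofs borrow several standard ideas. Saving a logarithm by grouping vertices according to their neighborhoods in a small set underlies the decomposition of graphs into complete bipartite graphs [7, 16]. The logarithmic saving, and random bipartite graphs as the obstacle to saving more, both appear in the work of Kim et al. [11] on local dimension. Theorem 4.4 uses that obstacle with vertices replaced by chains. Path decomposition of flows is classical [5]. The new step in Theorem 4.2 is to combine grouping with flow decomposition at every distance scale, so that the costs of the scales have a convergent sum.

## 7 Conclusion

We asked how many cases are hidden in the assumption that a workflow log is complete. If cases can be chosen, the worst-case answer is $\Theta(w^2+\Delta w/\log w)$ per partially ordered run. If cases of an order net are merely observed, the answer under the assumptions of Section 5.2 is governed by the tail of the task durations. It always grows faster than $w\Delta^2\log n$, and it is polynomial only if the density decays at most polynomially. Small complete logs can thus exist while ordinary operation is very unlikely to produce one. Extending the second analysis to choices and shared resources remains open.

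## A Proofs of Theorems 4.2 and 5.2

### A.1 Proof of Theorem 4.2

We may assume $n\ge2$. We may also assume $w\le n$: otherwise replace $w$ by $n$ and use $n/\log n\le2w/\log w$.

Let $m$ be the power of two with $n/w\le m<2n/w$. Partition each of $D$ and $U$ into at most $w$ chains, and cut these into pieces of at most $m$ elements. This leaves at most $2w$ chains on each side. Let $\operatorname{pos}(x)\in\{0,\dots,m-1\}$ be the position of $x$ in its chain, counted from the bottom.

No element of $U$ is below an element of $D$. So $x\in D$ and $y\in U$ are parallel exactly when $x\not<y$. For a chain $j$ of $U$, let $g_j(x)$ be the number of its elements parallel to $x$. These elements form an initial segment of the chain, and $x\le x'$ implies $g_j(x)\le g_j(x')$.

For $(x,y)\in E$ with $y$ in chain $j$, define two distances:

- $u(x,y)=g_j(x)-\operatorname{pos}(y)$ is the number of $y'\ge y$ in the chain of $y$ with $x\parallel y'$;
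- $v(x,y)$ is the number of $x'\le x$ in the chain of $x$ with $x'\parallel y$.

Both lie between 1 and $m$. For $s=m/2^l$ with $0\le l\le\log m$, let $E_s$ consist of the pairs with $s\le\max(u,v)<2s$. We shall prove
$$\chi(E_s)\le288\,(l+1)\,\frac{s\,w^2}{\log w}.\tag{1}$$
Since $\sum_{l\ge0}(l+1)2^{-l}=4$ and $mw<2n$, summing (1) proves the theorem. Fix $l$ and put
$$k=\left\lfloor\frac{\log w}{4(l+1)}\right\rfloor.$$

**Step 1: the case $k=0$.** Consider distinct pairs $(x,y),(x',y')\in E$ between the same two chains. If $x\le x'$ and $y'\le y$, then
$$u(x',y')\ge u(x,y)+\operatorname{pos}(y)-\operatorname{pos}(y'),\qquad v(x',y')\ge v(x,y)+\operatorname{pos}(x')-\operatorname{pos}(x),$$
so $u+v$ is strictly larger for the second pair. Two pairs with equal $u+v$ can therefore be named so that $x<x'$ and $y<y'$. Then $x'\not\le y$, since $x\parallel y$, and $y'\not\le x$.

Thus the pairs between two given chains with a given value of $u+v$ form a schedule. There are at most $4w^2$ choices of chains, and $u+v<4s$ on $E_s$. Hence $\chi(E_s)\le16sw^2$. If $k=0$, then $\log w<4(l+1)$ and (1) follows.

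Now assume $k\ge1$. Reversing the order exchanges $D$ with $U$ and $u$ with $v$. At the cost of a factor two, it suffices to cover the pairs with
$$s\le u<2s\qquad\text{and}\qquad v<2s.\tag{2}$$
Divide the chains of $U$ into groups of at most $k$ chains. The number of groups can be taken to be at most
$$\lceil2w/k\rceil\le3w/k\le24(l+1)w/\log w.$$
Fix a group $J$, and let $E'$ be the set of pairs satisfying (2) whose second member lies in a chain of $J$. To prove (1), it remains to show that $\chi(E')\le6sw$.

**Step 2: types.** Let $\Lambda=\{0,\dots,2^l\}^J$, ordered coordinatewise. Then $|\Lambda|^2\le2^{2(l+1)k}\le\sqrt w$. The *type* of $x\in D$ is
$$\tau(x)=(\lfloor g_j(x)/s\rfloor)_{j\in J}\in\Lambda.$$
It is monotone in $x$. If $\operatorname{pos}(x)\ge2s$, let $x^-$ be the element $2s$ positions below $x$ in its chain, and put $\sigma(x)=\tau(x^-)$. Otherwise put $\sigma(x)=0$. In both cases $\sigma(x)\le\tau(x)$.

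For $\tau\in\Lambda$, let $Y(\tau)$ consist of the elements of the chains $j\in J$ with position less than $s\tau_j$. Let $Z(\tau)\subseteq Y(\tau)$ consist of those whose position is also at least $s(\tau_j-2)$. Then $|Z(\tau)|\le2ks$. We need three facts.

**(a)** *If $\tau(x)\ge\tau$, then $x$ is parallel to every element of $Y(\tau)$.* Indeed, $s\tau_j\le g_j(x)$ for all $j\in J$.

**(b)** *If $(x,y)\in E'$, then $y\in Z(\tau(x))$.* For $y$ in chain $j$, condition (2) gives
$$s(\tau_j(x)-2)\le g_j(x)-2s<\operatorname{pos}(y)\le g_j(x)-s<s\tau_j(x).$$

**(c)** *If $(x,y)\in E'$, there is no $z\in Y(\sigma(x))$ with $y\le z$.* If $x^-$ does not exist, this set is empty. Otherwise $v(x,y)<2s$ gives $x^-<y$. Then $y\le z$ would give $x^-<z$, contrary to (a).

By (b) and (c), an element with $\sigma(x)=\tau(x)$ belongs to no pair of $E'$.

**Step 3: a flow with few paths.** Form a directed multigraph on Λ with one arc $\sigma(x)\to\tau(x)$ for each $x\in D$ with $\sigma(x)\ne\tau(x)$. It is acyclic. The elements of one chain of $D$ whose positions have a given residue modulo $2s$ contribute a path starting at 0, possibly empty. There are at most $4sw$ such paths. Hence the outdegree of 0 is at most $4sw$, and every other vertex has indegree at least its outdegree.

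We decompose this multigraph afresh, in rounds. In each round choose a maximal path
$$0=\tau^0<\tau^1<\dots<\tau^r$$
in the remaining graph. Let $h$ be the least number of remaining arcs from $\tau^{t-1}$ to $\tau^t$, over all $t$. For every $t$, remove $h$ such arcs, and let $X_t\subseteq D$ be the corresponding $h$ elements.

The last vertex of the path has outdegree zero, so the degree inequality is preserved. By acyclicity, some arc therefore leaves 0 as long as any arc remains. Each round removes all remaining arcs between some two vertices. So there are at most $|\Lambda|^2$ rounds, and the values of $h$ add up to at most $4sw$.

**Step 4: scheduling one round.** Let $Y_t$ be the set of all $y$ with $(x,y)\in E'$ for some $x\in X_t$. By (b), $Y_t\subseteq Z(\tau^t)$. By (a) and Property 3.4(2),
$$\chi(X_t\times Y_t)\le h+2ks.$$

The sets $X_t\cup Y_t$ are in series. To see this, take $t<t'$ and elements $x\in X_t$, $y\in Y_t$, $x'\in X_{t'}$, $y'\in Y_{t'}$. Then:

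- $x'\not\le x$, because types are monotone and $\tau^{t'}>\tau^t$;
- $x'\not\le y$, by (a);
- $y'\not\le x$, because $D$ is a down-set;
- $y'\not\le y$, by (c), because $y\in Y(\tau^t)\subseteq Y(\tau^{t'-1})$ and $\sigma=\tau^{t'-1}$ on $X_{t'}$.

By Property 3.4(1), $h+2ks$ schedules cover all pairs of $E'$ whose first member is removed in this round. Summing over the rounds and using $k\le\sqrt w$ gives
$$\chi(E')\le4sw+2ks|\Lambda|^2\le6sw.\qquad∎$$

### A.2 Proof of Theorem 5.2

Let $R$ be the down-set of tasks $t$ with $t\not\ge a$ and $t\not\ge b$. It contains all tasks strictly below $a$, and all tasks strictly below $b$ except possibly $a$. The timing of $R$ depends only on the durations in $R$.

Let $r_a$ be the latest completion time of a task of $R$ below $a$, or 0 if there is none. Define $r_b$ likewise, and put
$$s=\max(r_a,r_b),\qquad\lambda=|r_a-r_b|.$$

**Step 1: the lag is moderate.** Start at the task that determines $r_b$ and repeatedly move to the predecessor that completes last. Stop on reaching a task below $a$ or a task without predecessors. This shows that $r_b-r_a$ is at most the total duration of the tasks of $R$ that are below $b$ but not below $a$. All these tasks are parallel to $a$, so there are at most Δ of them.

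The symmetric bound holds for $r_a-r_b$. Hence $\mathbb E\lambda\le2\mu\Delta$, and by Markov's inequality $\lambda\le4\mu\Delta$ with probability at least $1/2$.

**Step 2: few other tasks complete just after time $s$.** Let $Q$ be the set of tasks of $R$ that start before $s$. It is a down-set containing all tasks of $R$ below $a$ or $b$.

For any fixed such down-set $Q_0$, the durations in $Q_0$ determine $r_a$ and $r_b$. They also determine the start times of the tasks in $Q_0$ and of the minimal tasks of $R\setminus Q_0$. They therefore determine whether $Q=Q_0$. Consequently, conditioning on $Q$ and on the durations in $Q$ fixes $s$ and λ, and leaves all other durations independent with their original distributions.

Let $I$ be the interval $(s,s+\frac12)$. The tasks of $Q$ that complete in $I$ are all running at time $s$, so there are at most $w$ of them.

Partition $R\setminus Q$ into at most $w$ chains. If the $j$-th task of a chain completes in $I$, its first $j$ tasks all have duration less than $1/2$. This has conditional probability at most $2^{-j}$. The conditional expected number of tasks of $R\setminus Q$ completing in $I$ is thus at most $w$, and this number is at most $2w$ with conditional probability at least $1/2$.

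Together with Step 1, with probability at least $1/4$ we have $\lambda\le4\mu\Delta$ and at most $3w$ tasks of $R$ complete in $I$. Fix durations in $R$ with these two properties.

**Step 3: both tasks complete in the same gap.** Divide $I$ into $6w$ intervals of length $\eta=1/(12w)$. At least $3w$ of them contain no completion time of $R$. Call these intervals *free*.

For $x<y$ in $I$, the joint density of the completion times of $a$ and $b$ at $(x,y)$ is
$$f_a(x-r_a)\,f_b(y-r_b)\ \text{ if }a\parallel b,\qquad f_a(x-r_a)\,f_b(y-x)\ \text{ if }a\lessdot b.$$
In each product both arguments are positive, one is less than $1/2$, and the other is less than $\lambda+1/2$. The density is therefore at least $\beta=g(1)g(4\mu\Delta+1)$. So $a$ and $b$ complete in this order within one free interval with probability at least
$$3w\cdot\frac{\eta^2}2\cdot\beta=\frac{\beta}{96w}.$$

There are at most $w$ tasks $t\ne b$ with $a\lessdot t$. They lie outside $R$ and are not below $b$, so their durations are independent of everything considered so far. All these durations exceed η with probability at least $1-w\eta=11/12$.

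If both events occur, every task outside $R\cup\{a,b\}$ completes after $b$, and no task of $R$ completes between $a$ and $b$. Hence the case shows $(a,b)$ with probability at least
$$\frac14\cdot\frac{\beta}{96w}\cdot\frac{11}{12}\ge\frac{\beta}{420w}=p_0.$$
Every case contains all tasks, so a union bound over the at most $n^2$ ordered pairs gives the final claim. ∎
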